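# On the Limits of Repeated Compositions: One ReLU Neuron Suffices, and the Sharp Rate in Pieces, States and Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Lu and Zhao showed that $r$ compositions of one fixed-size ReLU block, placed between two affine maps, approximate Lipschitz functions on $[0,1]^d$ with error $O(r^{-1/d})$. We determine how this error depends on the block. For blocks of arbitrary width and depth that act on $\mathbb R^n$ and have at most $K$ linear pieces, the optimal error in every $L^p$-norm, $1\le p\le\infty$, has order
$$\big(Kr\min\{n,r\}\log K\big)^{-1/d}.$$
This holds for all $K\ge2$, $n\ge d+C$ and $r\ge\max\{Cd^3,\log K\}$, where $C$ is an absolute constant. In particular, a block with a single ReLU neuron and $d+C$ states attains the uniform rate $r^{-1/d}$. With $r$ states, a single neuron attains $r^{-2/d}$, and further states do not improve the order. We also show that, for $d\ge2$, a fixed-size block attains the uniform rate $r^{-1/d}$ with only $d+1$ states. At least $d$ states are always necessary.

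## 1. Introduction

Applying one block many times is a simple way to increase the depth of a network without adding parameters. Zhang, Lu and Zhao (2023) studied the resulting repeated-composition networks (RCNets)
$$\mathcal L_2\circ g^{\circ r}\circ\mathcal L_1,$$
where $g:\mathbb R^n\to\mathbb R^n$ is a ReLU network and $\mathcal L_1:\mathbb R^d\to\mathbb R^n$, $\mathcal L_2:\mathbb R^n\to\mathbb R$ are affine. They proved that every $f\in C([0,1]^d)$ is approximated uniformly with error $O(\omega_f(r^{-1/d}))$, where $\omega_f$ is the Euclidean modulus of continuity. Their block has width $4^{d+5}d$, depth $2d+3$ and $n=3^d(5d+4)-1$ states.

After their Corollary 1.2, they point out that a fixed-size block is a piecewise linear map with a bounded number of pieces. This paper asks how few pieces and states are needed, and how much accuracy additional ones provide.

A *block* on $\mathbb R^n$ is a ReLU network in which skip connections are allowed. Its neurons are $y_j=\sigma(s_j)$, where $\sigma(s)=\max\{s,0\}$ and $s_j$ is affine in $(z,y_1,\dots,y_{j-1})$. Its output $g(z)\in\mathbb R^n$ is affine in $z$ and all the $y_j$.

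The *pieces* of a block are its activation regions. To obtain them, start with $\mathbb R^n$ and process the neurons in order. The function $s_j$ is affine on each current piece, and if it takes both signs there, cut that piece in two along $\{s_j=0\}$.

Let $\mathcal H(K,n,r)$ be the set of RCNets with $r$ compositions of a block on $\mathbb R^n$ having at most $K$ pieces. There is no restriction on width, depth or weights. All logarithms are to base $2$.

**Theorem 1.1.** *There is an absolute constant $C$ with the following property. Given $f\in C([0,1]^d)$ and integers $K\ge2$, $n\ge d+C$, $r\ge Cd^3$, there exist a block on $\mathbb R^n$ of the form*
$$g(z)=Az+\sum_{j=1}^{K-1}u_j\,\sigma(v^{\mathsf T}z-\kappa_j)\tag{1}$$
*and affine maps $\mathcal L_1,\mathcal L_2$ such that*
$$\|\mathcal L_2\circ g^{\circ r}\circ\mathcal L_1-f\|_{L^\infty([0,1]^d)}\le C\sqrt d\;\omega_f(N^{-1/d}),\qquad N=Kr\min\{n,r\}\log K .$$

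The cuts in (1) are parallel, so this block has at most $K$ pieces. For $K=2$ it is a linear map plus one neuron. This is the smallest possible number, since a block with one piece produces only affine functions.

The skip connection in (1) is a convenience. The visited states are bounded, so $n$ neurons that are always active can carry $z$ through an ordinary hidden layer.

The next theorem gives a lower bound for all blocks, however their pieces are arranged. For $\alpha\in(0,1]$, let $\mathcal F_\alpha$ be the set of $f:[0,1]^d\to[-1,1]$ with $\omega_f(t)\le t^\alpha$ for all $t\ge0$.

**Theorem 1.2.** *There is an absolute constant $c>0$ with the following property. Given $\alpha\in(0,1]$, $K\ge2$ and $d,n,r\ge1$, there exists $f\in\mathcal F_\alpha$ such that every $\phi\in\mathcal H(K,n,r)$ satisfies*
$$\|\phi-f\|_{L^1([0,1]^d)}\ge\frac cd\,\bar N^{-\alpha/d},\qquad \bar N=Kr\min\{n,\,r+\log K\}\log K .$$

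When $r\ge\log K$ we have $\bar N\le2N$, and the two theorems match.

**Corollary 1.3.** *If $K\ge2$, $n\ge d+C$, $r\ge\max\{Cd^3,\log K\}$ and $1\le p\le\infty$, then*
$$\frac{c}{2d}\,N^{-\alpha/d}\ \le\ \sup_{f\in\mathcal F_\alpha}\ \inf_{\phi\in\mathcal H(K,n,r)}\|\phi-f\|_{L^p([0,1]^d)}\ \le\ C\sqrt d\,N^{-\alpha/d}.$$

Consider Lipschitz targets and a single neuron. The optimal error has order $(nr)^{-1/d}$ for $n\le r$, and order $r^{-2/d}$ for $n\ge r$. The latter is the optimal rate of constant-width networks with $r$ independent layers (Yarotsky, 2018). Thus linear memory recovers the whole exponent lost by sharing weights, and the number of ReLU evaluations remains $r$.

The lower bound also limits the value of this memory. The $n^2$ entries of $A$ are worth only $O(\min\{n,r\})$ parameters. Moreover, in the range of Corollary 1.3, a deep block with $K$ pieces is never better in order than $K$ parallel slabs.

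The additive constant in $n\ge d+C$ is large. If the number of pieces may depend on $d$, it can be reduced to one.

**Theorem 1.4.** *There is an absolute constant $C$ with the following property. Given $d\ge2$, $f\in C([0,1]^d)$ and $r\ge1$, there exist a ReLU network $g:\mathbb R^{d+1}\to\mathbb R^{d+1}$, of width at most $Cd^3$ and depth at most $C$, and affine maps $\mathcal L_1,\mathcal L_2$ such that*
$$\|\mathcal L_2\circ g^{\circ r}\circ\mathcal L_1-f\|_{L^\infty([0,1]^d)}\le C\sqrt d\;\omega_f(r^{-1/d}).$$

This is within one state of the minimum. If $n<d$, then $\mathcal L_1$ is constant on a line through the center $x_0$ of the cube. The uniform error for $f(x)=\|x-x_0\|_\infty$ is then at least $1/4$.

Section 2 discusses earlier work. Section 3 explains the proofs and states the propositions they use, and Section 4 concludes. Complete proofs are in the appendix.

## 2. Related Work

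We first compare our results with known rates for shared blocks. We then turn to systems with few nonlinear units, and to the sources of our techniques.

### 2.1. Parameter Sharing in Neural Networks

The rate $r^{-1/d}$ is already known to be optimal at fixed block size. Liang and Chen (2026) prove the sharp rate $(JT)^{-1/d}$ for $T$ calls to $J$ fixed-size modules, and they treat every prescribed order of calls. Their modules have width $108d+42$.

Huang, Pang and Ye (2026) attain the optimal Hölder rate with one layer of $d+42$ neurons, and hence $d+42$ states. They also prove $L^p$ lower bounds at each fixed width. Like that of Abadie, Hutter and Bölcskei (2026), their network works for all running times at once. Our block depends on $r$, as in Zhang et al. (2023).

Tian and Shen (2026) let the block grow with a parameter budget and obtain approximation bounds with logarithmic factors.

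We reduce the number of nonlinear neurons at the optimal rate to one and, in a separate construction, the number of states to $d+1$. To our knowledge, the joint dependence on pieces, states and iterations had not been determined.

### 2.2. Dynamical Systems with Few Nonlinear Units

Residual networks with one neuron per layer are universal when the layers have independent weights (Lin and Jegelka, 2018). Zhou, Zhou and Yang (2026) study their minimal state dimension.

Simulating a network by one unit with delays is an established idea. See Cosnard, Tchuente and Tindo (1992) for threshold units, and Stelzer et al. (2021) for delay loops with time-dependent weights. Proposition 3.3 is a time-independent ReLU version in which the $d$ inputs cost at most $d+1$ states.

Storing a program in the digits of a state is standard (Siegelmann and Sontag, 1995). Huang et al. (2026) also drive a register machine in this way. Theorem 1.4 stores the program in a coordinate that already contains data and restores that coordinate afterwards, in the spirit of catalytic computation (Buhrman et al., 2014).

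### 2.3. Discussion from an Approximation Perspective

Our upper bounds use bit extraction (Bartlett, Maiorov and Meir, 1998), increment coding (Yarotsky, 2018), and the padded ordering of grid cells used by Zhang et al. (2023). Reading several bits per step is the known source of the logarithmic gain (Bartlett et al., 2019; Shen, Yang and Zhang, 2022). Shifted grids are also used by Liang and Chen (2026), and a running maximum in one extra coordinate by Hanin and Sellke (2017).

Our lower bound counts sign patterns as in Goldberg and Jerrum (1995). It passes to $L^1$ by the sampling argument used by Siegel (2023) and Huang et al. (2026). The additional ingredient is Proposition 3.4, which bounds the effective number of parameters of any block in terms of its pieces. Its proof uses the random-order argument for contagious sets in graphs (Ackerman, Ben-Zwi and Wolfovitz, 2010; Reichman, 2012).

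## 3. Ideas for Proving Theorems 1.1, 1.2 and 1.4

We prove Theorem 1.1 in three steps: we give a formula for an approximant, evaluate it by a circuit with boundedly many gates, and run that circuit on a block of the form (1). A fourth step gives the lower bound.

**Step 1: A formula for the approximant.**

Let $f$ be nonconstant and let $M$ be a positive integer. Put
$$\varepsilon=\omega_f(\sqrt d/M),\qquad Q=2(M+1)^d,\qquad \delta=\frac1{4(d+1)},\qquad \gamma(t)=\sigma\Big(2-\frac{\operatorname{dist}(t,\mathbb Z)}{\delta}\Big).$$
For $x\in[0,1]^d$ and $j=0,\dots,d$, define
$$t_{ij}=Mx_i+\frac j{d+1},\qquad \Gamma_j=M\sum_{i=1}^d\gamma(t_{ij}),\qquad I_j=\lfloor t_{1j}\rfloor+2\sum_{i=2}^d(M+1)^{i-1}\lfloor t_{ij}\rfloor .$$
Then $0\le I_j<Q$. Call $j$ *regular for $x$* if $\operatorname{dist}(t_{ij},\mathbb Z)\ge\delta$ for all $i$.

The integer $I_j$ locates $x$ in the $j$th shifted grid. The penalty $\Gamma_j$ suppresses the values computed near the walls of that grid.

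**Proposition 3.1.** *There are integers $\theta_0,\theta_1,\ldots\in\{0,\dots,M\}$, with $|\theta_{I+1}-\theta_I|\le1$, such that the following holds for every $x\in[0,1]^d$. If $E_0,\dots,E_d\le M$, and $|E_j-\theta_{I_j}|\le1$ whenever $j$ is regular for $x$, then*
$$\Phi=\max\{0,\ E_0-\Gamma_0,\ \dots,\ E_d-\Gamma_d\}\tag{2}$$
*satisfies $|\min f+\varepsilon\Phi-f(x)|\le3\varepsilon$.*

**Step 2: Evaluating the formula by a small circuit.**

A *circuit* has a state $w\in\mathbb R^\nu$, a scalar input $\xi$, and an ordered list of gates. The argument $s$ of each gate is affine in $w$, $\xi$ and the outputs of earlier gates. An *ordinary* gate outputs $\sigma(s)$. At most one gate is a *table* with knots $\kappa_1,\dots,\kappa_J$, and it outputs the vector $(\sigma(s-\kappa_l))_{l\le J}$. We set $J=0$ if there is no table. The next state is affine in $w$, $\xi$ and all gate outputs.

Let $D$ be the odd member of $\{d,d+1\}$, and set $x_{d+1}=0$. The circuit starts from a state $w_0$ independent of $x$. At step $\tau=0,1,\dots$ it receives the input $\xi_\tau=x_{1+(\tau\bmod D)}$. Its *output after $T$ steps* is the first coordinate of $w_T$.

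**Proposition 3.2.** *There is an absolute integer constant $C_0$ with the following property. Suppose that positive integers $k,m,R,T$ satisfy*
$$m\le R,\qquad Q\le 9^kkmR,\qquad T\ge C_0d^3R .$$
*Then some circuit with at most $C_0$ gates, $m+C_0$ states and $5\cdot9^k$ knots has output after $T$ steps within $3\varepsilon$ of $f(x)$ for every $x\in[0,1]^d$.*

The table contains $9^k$ pages of codes, with $m$ codes on each page. Each code has $R$ digits, and each digit records $k$ increments of $(\theta_I)$. These four numbers become the four factors of $N$.

**Step 3: Running the circuit on one neuron.**

We give each gate one time slot in a period. A large negative bias switches the neuron off in the unused slots. A time-independent linear system sees only the delay between two slots, so we choose slots whose pairwise differences are distinct. Every connection can then be prescribed separately.

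The coordinates of $x$ circulate in $D$ states and disturb every gate. Rescaling all gates except the one that reads the input makes this disturbance negligible.

**Proposition 3.3.** *For each $q$ there is an integer $P$ with the following property. Consider a circuit with at most $q$ gates, $\nu$ states and $J$ knots. Let $r\ge P$, $n\ge d+1+P(\nu+3)$ and $\eta>0$. Then there is an RCNet with $r$ compositions of a block on $\mathbb R^n$ of the form (1), with $K=J+2$, that is uniformly within $\eta$ of the circuit's output after $\lfloor r/P\rfloor-1$ steps.*

**Step 4: Counting the effective parameters.**

The nonlinear part of a block reads some directions of the state and writes to some directions. We show that the product of these two dimensions is $O(K)$.

**Proposition 3.4.** *Every block on $\mathbb R^n$ with at most $K\ge2$ pieces can be written as*
$$g(z)=Az+z_*+U\psi(Vz),\qquad V\in\mathbb R^{a\times n},\quad U\in\mathbb R^{n\times b},$$
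*where*
$$a\le\min\{n,\log K\},\qquad (a+1)b\le7K .$$
*The map $\psi:\mathbb R^a\to\mathbb R^b$ is evaluated by a binary tree with at most $K$ leaves, affine sign tests, and affine maps at the leaves. All coefficients of the tests and leaf maps are polynomials of degree at most $3K$ in at most $2K(a+1)$ real parameters. The numbers $a,b$, the tree and these polynomials come from a list of $K^{O(K)}$ possibilities that depends only on $K$.*

Over $r$ steps, the nonlinear part influences itself only through the $a\times b$ matrices $VA^tU$, $t<r$. They have $O(Kr)$ entries in total, however large $n$ is. This leads to the following count.

**Proposition 3.5.** *There is an absolute constant $C_1\ge6$ with the following property. If $m\ge C_1d\bar N$ and $x^1,\dots,x^m\in[0,1]^d$, then $(\mathbf 1_{\{\phi(x^i)>0\}})_{i\le m}$ takes at most $2^{m/4}$ values as $\phi$ ranges over $\mathcal H(K,n,r)$.*

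Theorem 1.4 uses only Step 1. We evaluate (2) in phases, each involving two of the $d+1$ coordinates. A third coordinate carries the program for the phase in its leading digits and keeps its own value in the remaining digits.

## 4. Conclusion

We have determined the optimal approximation order of RCNets in terms of the pieces of the block, its state dimension and the number of compositions. The uniform rate of Zhang et al. (2023) needs only one neuron with $d+O(1)$ states or, for $d\ge2$, a fixed-size block with $d+1$ states.

Our constructions use exact arithmetic and large weights, and we make no claim about training. Three cases are not settled here. We have not found the least state dimension for one neuron, and we have not decided whether $n=d$ suffices in the uniform norm. Finally, when $Cd^3\le r<\min\{n,\log K\}$, our two bounds may differ by a factor of order at most $(\log K)^{\alpha/d}$.

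## Appendix A. Proofs of Theorems 1.1, 1.2 and 1.4

This section derives the theorems from the propositions, which are proved in Appendices B–F.

### A.1. Notations and Two Standard Devices

Constants in $O(\cdot)$ and $\gtrsim$ are absolute. We use the inequality $\omega_f(\lambda t)\le\lceil\lambda\rceil\omega_f(t)$. In the upper bounds we assume that $f$ is nonconstant, since otherwise a constant $\mathcal L_2$ is exact.

**Gluing.** Let $X_1,\dots,X_L\subset\mathbb R^\nu$ be disjoint compact boxes, and let $G_1,\dots,G_L:\mathbb R^\nu\to\mathbb R^{\nu'}$ be ReLU networks. Let $\eta>0$ be the least $\ell^1$-distance between two boxes, and put
$$\chi_i(z)=\sigma\big(1-\operatorname{dist}_{\ell^1}(z,X_i)/\eta\big).$$
The distance to a box is a sum of $2\nu$ ReLUs. If $\Omega$ bounds every coordinate of each $G_i$ on $X_i$, then the coordinatewise formula
$$G=\sum_{i=1}^L\max\{-\Omega\chi_i,\ \min\{G_i,\Omega\chi_i\}\}\tag{3}$$
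defines a network equal to $G_i$ on $X_i$. Compared with running the $G_i$ in parallel, it adds $O(L(\nu+\nu'))$ to the width and $O(1)$ to the depth.

**A program coordinate.** Given a word $i_1,\dots,i_T\in\{1,\dots,L\}$ and a number $\pi_T\in[-1,1]$, define backwards
$$\pi_{t-1}=3i_t+\frac{\pi_t}{3L+1}.\tag{4}$$
Induction gives $|\pi_t|\le3L+1$ and $|\pi_{t-1}-3i_t|\le1$. The intervals $[3i-1,3i+1]$, $0\le i\le L$, are disjoint.

Consider the following rule: when $|\pi-3i|\le1$ with $i\ge1$, execute instruction $i$ and replace $\pi$ by $(3L+1)(\pi-3i)$. Starting from $\pi_0$, this rule executes the given word and ends with $\pi_T$. On bounded states it is realized by (3). For a fixed word, $\pi_0$ is an affine function of $\pi_T$.

### A.2. Proof of Theorem 1.1 with Propositions 3.2 and 3.3

If $K\ge47$, let $k$ be the largest integer with $5\cdot9^k\le K-2$. If $K<47$, take $k=1$ and replace the table in Proposition 3.2 by at most $45$ ordinary gates, so that $J=0$. In both cases $J+2\le K$ and $9^kk\gtrsim K\log K$.

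Take $P$ from Proposition 3.3 with $q=C_0+45$, and set
$$T=\lfloor r/P\rfloor-1,\qquad R=\Big\lfloor\frac{T}{C_0d^3}\Big\rfloor,\qquad m=\min\Big\{R,\ \Big\lfloor\frac{n-d-1}{P}\Big\rfloor-C_0-3\Big\}.$$
If $C$ is large enough, these integers are positive and $R\gtrsim r/d^3$. Since $n-d\ge n/(d+1)$, we also have $m\gtrsim\min\{n,r\}/d^3$. Hence $9^kkmR\gtrsim d^{-6}N$. The numbers $d^{-6/d}$ are bounded away from zero, so
$$\mu:=(9^kkmR/2)^{1/d}\gtrsim N^{1/d}.$$

If $\mu<2$, a constant function has error at most $\omega_f(\sqrt d)\le\omega_f(3\sqrt d/\mu)$.

Otherwise take $M=\lfloor\mu\rfloor-1\ge\mu/3$, so that $Q\le9^kkmR$. Apply Proposition 3.2, and then Proposition 3.3 with $\eta=\varepsilon$. Add zero terms to (1) if necessary. The error is at most $4\varepsilon$.

In either case the error is at most
$$4\,\omega_f(3\sqrt d/\mu)=O(\sqrt d)\,\omega_f(N^{-1/d}).\qquad\square$$

### A.3. Proof of Theorem 1.2 with Proposition 3.5

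Put $M=\lceil(C_1d\bar N)^{1/d}\rceil=O(\bar N^{1/d})$ and $m=M^d$. Divide $[0,1]^d$ into cubes $X_1,\dots,X_m$ of side $1/M$. For $s\in\{-1,1\}^m$, define
$$f_s(x)=\tfrac12s_i\operatorname{dist}(x,\partial X_i)^\alpha\qquad(x\in X_i).$$
The Hölder inequality is immediate within one cube. If $x,y$ lie in different cubes, both boundary distances are at most $\|x-y\|_2$. Thus $f_s\in\mathcal F_\alpha$.

Let $X_i'$ consist of the points of $X_i$ at distance at least $1/(4dM)$ from its boundary. Its volume is $(1-\frac1{2d})^d/m\ge1/(2m)$. On $X_i'$ we have $|f_s|\ge h:=\frac12(4dM)^{-\alpha}$.

Suppose that every $s$ has an approximant $\phi_s\in\mathcal H(K,n,r)$ with $L^1$-error less than $h/32$. Draw $x^i$ uniformly from $X_i'$. Call $i$ a mistake for $s$ if $\mathbf 1_{\{\phi_s(x^i)>0\}}\ne\mathbf 1_{\{s_i=1\}}$.

A mistake implies $|\phi_s(x^i)-f_s(x^i)|\ge h$. For each $s$, the expected number of mistakes is therefore less than $m/16$. By Markov's inequality and averaging over $s$, there is a choice of points for which at least $2^{m-1}$ vectors $s$ have at most $m/8$ mistakes.

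A Hamming ball of radius $m/8$ has at most $2^{0.55m}$ elements, by the binary entropy bound. Proposition 3.5 now gives
$$2^{m-1}\le2^{m/4}\,2^{0.55m},$$
which is false for $m\ge6$. Hence some $f_s$ has error at least $h/32\gtrsim d^{-1}\bar N^{-\alpha/d}$. $\square$

### A.4. Proof of Theorem 1.4 with Proposition 3.1

Fix $M$, to be chosen below, and use the notation of Step 1. Define
$$h(u)=\max_{0\le I<Q}(\theta_I-|u-I|),\qquad \operatorname{st}(t)=\sum_{l=1}^M\min\{1,\sigma((t-l)/\delta)\}.$$
The function $h$ is $1$-Lipschitz and at most $M$. Since consecutive $\theta_I$ differ by at most one, $h(I)=\theta_I$ for $0\le I<Q$. If $j$ is regular, then $\operatorname{st}(t_{ij})=\lfloor t_{ij}\rfloor$. On $[0,M+1]$ we also have
$$\gamma(t)=\sum_{l=0}^{M+1}\sigma(2-|t-l|/\delta).$$

**Step 1: Evaluate (2) in place.**

Start with $(y,v)=(Mx,0)\in\mathbb R^{d+1}$. For each $j=0,\dots,d$, perform the following operations.

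1. For $i=1,\dots,d$, add $M\gamma(y_i)$ to $v$.
2. For $i=2,\dots,d$, add $2(M+1)^{i-1}\operatorname{st}(y_i)$ to $y_1$.
3. Replace $v$ by $\max\{v,h(y_1)\}$.
4. Repeat item 2 and then item 1, with subtraction in place of addition.
5. Add $1/(d+1)$ to every $y_i$.

Item 4 restores $y$ exactly, so round $j$ begins with $y_i=t_{ij}$. The round replaces $v$ by $\max\{v,E_j-\Gamma_j\}$, where $E_j$ is the value of $h$ in item 3.

If $j$ is regular, the argument of $h$ is within one of $I_j$, and hence $|E_j-\theta_{I_j}|\le1$. By Proposition 3.1, the final value of $\min f+\varepsilon v$ is within $3\varepsilon$ of $f(x)$.

**Step 2: Write each phase as a word.**

Call each individual update in items 1–4 a *phase*. There are $(d+1)(4d-1)$ phases, and each involves two coordinates. Each phase is a word of length $O(Q)$ in at most five maps of bounded size on these coordinates.

Indeed, $\gamma$ and $\operatorname{st}$ are sums of consecutive integer translates of a fixed function. To add such a sum, alternately add the fixed function of the source coordinate and decrease that coordinate by one. Unit translations set the initial offset and restore the source at the end.

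For item 3, use the maps $v\mapsto v\pm1$, $y_1\mapsto y_1\pm1$ and $v\mapsto\max\{v,-|y_1|\}$, together with
$$\max\{v,\theta_I-|y_1-I|\}=\theta_I+\max\{v-\theta_I,-|y_1-I|\}.$$
Passing from $I$ to $I+1$ needs at most two unit translations. The initial and final translations need $O(Q)$ steps.

**Step 3: Combine the phases into one block.**

Rescale the coordinates so that all intermediate states lie in $[-1,1]^{d+1}$. Since $d+1\ge3$, each phase leaves some coordinate unused. At the start of the phase, regard the value of this coordinate as $\pi_T$ in (4), with $L=5$, and replace it by $\pi_0$. This is an affine operation. Executing the word then restores the original value.

During the $l$th phase, also translate the first coordinate by $100l$. Apart from this translation, the state lies in one of six boxes: the program coordinate is in $[3i-1,3i+1]$ for some $0\le i\le5$, and the other coordinates are in $[-1,1]$. The translated boxes are pairwise disjoint.

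On a box with $i\ge1$, let $g$ execute instruction $i$ and advance the program. On a box with $i=0$, the phase has ended. There let $g$ be the affine map that performs item 5 when it is due and prepares the next phase. After the last phase, move the state to one further box, on which $g$ is the identity.

There are $O(d^2)$ boxes, so (3) gives a network of width $O(d^3)$ and bounded depth. The computation ends within $C_2d^2Q$ steps for an absolute constant $C_2$.

Put $\mu=(r/(2C_2d^2))^{1/d}\gtrsim r^{1/d}$. Use a constant approximant if $\mu<2$, and take $M=\lfloor\mu\rfloor-1$ otherwise. The last estimate of Section A.2 completes the proof. $\square$

## Appendix B. Proof of Proposition 3.1

Let $\tilde f=(f-\min f)/\varepsilon$. Since $\omega_f(\sqrt d)\le M\varepsilon$, we have $0\le\tilde f\le M$. For $\beta\in\{0,\dots,M\}^d$, assign the value $\tilde f(\beta/M)$ to the index
$$\beta_1+2\sum_{i=2}^d(M+1)^{i-1}\beta_i .$$
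These indices form rows of $M+1$ consecutive integers, along which consecutive values differ by at most one. The end of one row and the start of the next are $M+2$ apart.

Interpolate linearly across these gaps, extend constantly after the last row, and take integer parts. The resulting sequence $(\theta_I)$ has the required range and increments.

Since $|\lfloor t_{ij}\rfloor-Mx_i|\le1$, the grid point with index $I_j$ is within $\sqrt d/M$ of $x$. Thus $|\theta_{I_j}-\tilde f(x)|\le2$. For regular $j$ it follows that $|E_j-\tilde f(x)|\le3$. For the other $j$ we have $\Gamma_j\ge M$, and hence $E_j-\Gamma_j\le0$. Therefore $\Phi\le\tilde f(x)+3$.

For fixed $i$, the numbers $t_{i0},\dots,t_{id}$ are equally spaced modulo one, with spacing $4\delta$. At most one of them is at distance less than $2\delta$ from $\mathbb Z$. There are $d$ coordinates and $d+1$ shifts, so some $j$ has all these distances at least $2\delta$. This $j$ is regular and has $\Gamma_j=0$, which gives $\Phi\ge\tilde f(x)-3$. $\square$

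## Appendix C. Proof of Proposition 3.2

Set $B=3^k$ and $\ell=5R$. Then $Q\le B^2kmR\le B^3R^2\le B^\ell$.

**Step 1: Define the stored data.**

For $0\le\mu<B^2m$ and $1\le\rho\le R$, let $e_{\mu\rho}\in\{0,\dots,B-1\}$ be the integer whose $k$ ternary digits are, in order,
$$1+\theta_{I+1}-\theta_I,\qquad I=kR\mu+k(\rho-1),\ \dots,\ kR\mu+k\rho-1 .$$
Define the code $c_\mu=\sum_{\rho=1}^Re_{\mu\rho}B^{-\rho}\in[0,1)$. Put $\eta_0=\delta B^{-\ell}/(kR)$. We use four continuous piecewise linear functions.

- $\mathsf F$, defined on $[0,B-\eta_0]$, equals $e$ on $[e,e+1-\eta_0]$ for $e=0,\dots,B-1$.
- $\mathsf Z$, defined on $[0,1]$, is $\mathsf Z(u)=\operatorname{dist}(Bu,\mathbb Z)$.
- $\mathsf S$ is defined on $[0,(k+1)B-1]$. For integers $0\le l\le k$ and $0\le e<B$, its value at $lB+e$ is the sum of the first $l$ ternary digits of $e$, minus $l$.
- $\mathsf P$ is defined on $[0,2B^2-1]$ and takes values in $[0,1]^m$. For integers $0\le l<B^2$,
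$$\mathsf P(l)=(c_{ml+i})_{0\le i<m},\qquad \mathsf P(B^2+l)=(\theta_{kR(ml+i)}/M)_{0\le i<m}.$$

Unspecified values are obtained by linear interpolation. Including endpoints, these functions have at most $2B$, $2B+1$, $B^2$ and $2B^2$ nodes, respectively.

Regard scalar values as vectors in $\mathbb R^m$ supported on the first coordinate. Translate the four domains to disjoint intervals in $(0,\infty)$. Join the functions into one piecewise linear map $\mathsf T:\mathbb R\to\mathbb R^m$ that vanishes on $(-\infty,0]$ and is constant after the last interval.

This map has at most $3B^2+4B+2\le5B^2$ knots. It is a linear function of the output of one table gate with those knots.

**Step 2: Describe the circuit.**

The state consists of a bounded number of registers, one program coordinate, and a queue $(b_1,\dots,b_m)$ that is initially zero.

An *instruction* is a ReLU network of bounded size whose inputs are the registers, $\xi$ and $b_1$. Its outputs are the new registers and a table argument $s$. The queue is updated by
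$$(b_1,\dots,b_m)\longmapsto(b_2,\dots,b_m,0)+\mathsf T(s).$$

Normally $s=0$. To call one of the four functions, an instruction clips its argument to that function's domain and translates it to the corresponding interval. A scalar answer is read from $b_1$ in the next step. An answer of $\mathsf P$ is read over the next $m$ steps. We finish reading each answer before making another call, so answers never overlap.

By Section A.1, any fixed word in a bounded number of instructions can be executed with a bounded number of gates. The gluing formula (3) does not involve $b_2,\dots,b_m$, and the gate count is therefore independent of $m$. There are $m+O(1)$ states.

All loops below have lengths independent of $x$ and are unrolled in the word. Loop-dependent quantities are kept in registers and changed by adding constants. Only a bounded number of different instructions and registers are needed.

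**Step 3: Compute integer parts and penalties.**

Suppose that $0\le t<B^\ell$ and that the fractional part of $t$ is at most $1-\delta/(kR)$. Start with $u=tB^{-\ell}$ and $u'=0$, and repeat $\ell$ times
$$e\leftarrow\mathsf F(Bu),\qquad u\leftarrow Bu-e,\qquad u'\leftarrow Bu'+e.\tag{5}$$
The fractional part of each $Bu$ is that of $t/B^l$ for some $0\le l<\ell$, and so is at most $1-\eta_0$. All digits are therefore extracted exactly, and finally $u'=\lfloor t\rfloor$. In the same way, starting (5) from $u=c_\mu$ produces $e_{\mu1},\dots,e_{\mu R}$.

Also, $\mathsf Z(\operatorname{dist}(u,\mathbb Z))=\operatorname{dist}(Bu,\mathbb Z)$ for every real $u$. Hence
$$\mathsf Z^{\circ\ell}(tB^{-\ell})=\operatorname{dist}(t,\mathbb Z)\qquad\text{for all }t\in[0,B^\ell].\tag{6}$$
Both routines take $O(R)$ steps.

**Step 4: Compute $\Phi$.**

Initialize $\Phi=0$. For each $j=0,\dots,d$, reset the work registers and do the following.

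1. For $i=d,\dots,1$, wait at most $D$ steps until the input is $x_i$, and form $t_{ij}$. Accumulate $\Gamma_j$ using (6). Accumulate $I_j$ using (5) and Horner's rule.

2. Apply (5) to $I_j/(kR)$ and then to $\mu/m$, obtaining integers such that
$$I_j=kR\mu+\iota,\qquad \mu=m\mu_1+\mu_0,\qquad 0\le\iota<kR,\quad 0\le\mu_0<m .$$
The condition on fractional parts holds because $m\le R$. Moreover, $\mu_1<B^2$ because $I_j<Q$.

3. Call $\mathsf P(\mu_1)$ and then $\mathsf P(B^2+\mu_1)$. While the entries $w_0,\dots,w_{m-1}\in[0,1]$ of each answer are read, compute
$$\max\Big\{0,\ \max_i\,(w_i-|\mu_0-i|)\Big\}=w_{\mu_0}.$$
This gives $c_\mu$ and $\theta_{kR\mu}$.

4. Extract the digits of $c_\mu$ and accumulate the telescoping sum
$$\theta_{kR\mu}+\sum_{\rho=1}^R\mathsf S\Big(B\min\{k,\sigma(\iota-k(\rho-1))\}+e_{\mu\rho}\Big)=\theta_{I_j}.$$

5. Let $E_j$ be the minimum of this result and $M$. Replace $\Phi$ by $\max\{\Phi,E_j-\Gamma_j\}$.

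The stated values are correct when $j$ is regular. For any other $j$, the penalty $\Gamma_j$ is still exact by (6), and item 5 still ensures $E_j\le M$. Thus Proposition 3.1 applies.

Finally, write $\min f+\varepsilon\Phi$ in the first register. The length of the program is
$$O\big((d+1)(d(D+R)+m+R)\big)=O(d^3R).$$
Pad it to length $T$ with instructions that leave the registers unchanged. $\square$

## Appendix D. Proof of Proposition 3.3

**Step 1: Remove self-connections.**

We make the following changes to the circuit.

- Add a state that is constantly one, so that all affine maps become linear.
- Add a first gate with argument $\xi\ge0$, and use its output wherever $\xi$ was used.
- After each original ordinary gate, insert a gate whose argument is that gate's output. Feed only this copy to the other gates and to the state.
- Add a last gate whose argument is the first state coordinate and whose output is unused.

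The computation is unchanged. After inserting idle gates before the last one, we may assume that there are exactly $q'=2q+2$ gates. Denote the table, if present, by $*$.

Let $s_i(\tau)$ and $y_i(\tau)$ be the argument and output of gate $i$ at step $\tau$. Write the state update as $w_{\tau+1}=A_0w_\tau+\sum_jU_jy_j(\tau)$, where $A_0$ has size $\nu+1$. Let $v_i^{\mathsf T}w$ be the direct contribution of the state to $s_i$. Eliminating the state gives
$$s_i(\tau)=v_i^{\mathsf T}A_0^\tau w_0+\mathbf 1_{\{i=1\}}\xi_\tau+\sum_j\sum_{l=0}^\tau H_{ij}(l)\,y_j(\tau-l).\tag{7}$$
Here $H_{ij}(l)=v_i^{\mathsf T}A_0^{l-1}U_j$ for $l\ge1$, and $H_{ij}(0)=0$ for $j\ge i$.

For every ordinary gate $i$, we have $H_{ii}\equiv0$. Indeed, $U_i=0$ for the original, idle and last gates, while $v_i=0$ for the copies and the first gate.

**Step 2: Choose the time slots.**

Let $P=2^{q'+1}$ and $T=\lfloor r/P\rfloor-1$. Put
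$$p_i=r-PT-2^{q'}+2^i\qquad(1\le i\le q').$$
Then $0<p_1<\dots<p_{q'}<2P$ and $PT+p_{q'}=r$. The differences $p_i-p_j$, $i\ne j$, are distinct nonzero integers of absolute value less than $P/2$. They are therefore distinct and nonzero modulo $P$.

Assign time $P\tau+p_i$ to gate $i$ at step $\tau\ge0$. This respects the order of the computation. Call all other nonnegative times *unused*.

Since $D$ is odd, $\gcd(P,D)=1$. There is thus a $D$-periodic sequence $\zeta=(\zeta_t)$, linear in $x$ and with values in $[0,1]$, such that $\zeta_{P\tau+p_1}=\xi_\tau$.

Perturb (7) by adding $\zeta_{P\tau+p_i}/\Lambda$ to $s_i(\tau)$ for every $i>1$. Up to step $T$, this is a finite recursion of Lipschitz maps. We can therefore fix $\Lambda$ so large that $s_{q'}(T)$ changes by less than $\eta$, uniformly in $x$. From now on, $s_i,y_i$ denote the perturbed values.

Set $\lambda_1=1$ and $\lambda_i=\Lambda$ for $i>1$. Choose $\Theta$ so large that each number $\hat\kappa_e=\Theta+\Lambda\kappa_e$, $1\le e\le J$, is positive and exceeds $\lambda_is_i(\tau)$ for all ordinary $i$, all $\tau\le T$ and all $x$.

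**Step 3: Define a scalar recursion.**

At positive indices, define sequences $h^0,\dots,h^J$ by
$$h^0_{Pl+p_i-p_j}=\frac{\lambda_i}{\lambda_j}H_{ij}(l)\quad(j\text{ ordinary},\ i\ne j),\qquad h^e_{Pl+p_i-p_*}=\frac{\lambda_i}{\Lambda}\,[H_{i*}(l)]_e\quad(e\ge1).$$
Set all other entries to zero. The choice of slots makes these definitions consistent. Define also
$$c_{P\tau+p_i}=\lambda_iv_i^{\mathsf T}A_0^\tau w_0+\Theta\mathbf 1_{\{i=*\}},\qquad c_t=-\Omega\quad\text{at unused times}.$$
With $\hat\kappa_0=0$, consider
$$S_t=c_t+\zeta_t+\sum_{t'=0}^{t-1}\sum_{e=0}^Jh^e_{t-t'}\,\sigma(S_{t'}-\hat\kappa_e).\tag{8}$$

We claim that, for sufficiently large $\Omega$ and all times up to $r$,
$$S_{P\tau+p_i}=\lambda_is_i(\tau)+\Theta\mathbf 1_{\{i=*\}},\qquad S_t<0\quad\text{at unused times}.\tag{9}$$
The values prescribed at used times are bounded uniformly in $x$ and do not depend on $\Omega$. Choose $\Omega$ larger than one plus a bound on their total contribution to (8) at any time up to $r$. We now argue by induction on time. The assertion at unused times follows from this choice.

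At time $P\tau+p_i$, earlier unused times contribute nothing. An earlier slot of an ordinary gate $j$ contributes only through $h^0$, by the choice of $\Theta$. The slot at step $\tau-l$ contributes $\lambda_iH_{ij}(l)y_j(\tau-l)$. This includes the case $j=i$, where both $H_{ii}(l)$ and $h^0_{Pl}$ vanish.

An earlier table slot contributes nothing through $h^0$, because $h^0$ vanishes on the residue class $p_i-p_*$. Through $h^1,\dots,h^J$ it contributes $\lambda_iH_{i*}(l)y_*(\tau-l)$.

Thus (8) is $\lambda_i$ times the perturbed equation (7), plus $\Theta\mathbf 1_{\{i=*\}}$. This proves (9). In particular, $S_r/\Lambda$ is within $\eta$ of the circuit's output.

**Step 4: Realize the recursion in finite dimension.**

Let $A$ be the left shift on real sequences indexed by $t\ge0$, and put $u_e=(h^e_{t+1})_{t\ge0}$. Let $\chi$ be the characteristic polynomial of $A_0$. The constant state gives $\chi(1)=0$.

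From index $2P$ onward, the restriction of $c$ or of any $u_e$ to a residue class modulo $P$ is a constant plus a linear functional of successive powers of $A_0$. By the Cayley–Hamilton theorem, $A^{2P}\chi(A^P)$ annihilates these sequences. Also, $A^D-\mathrm{Id}$ annihilates $\zeta$.

All these sequences therefore belong to the $A$-invariant space
$$\mathcal V=\ker\big[(A^D-\mathrm{Id})A^{2P}\chi(A^P)\big],\qquad \dim\mathcal V=D+P(\nu+3)\le n .$$
On $\mathcal V$, define
$$g(z)=Az+\sum_{e=0}^Ju_e\,\sigma(z_0-\hat\kappa_e),\qquad \mathcal L_1(x)=c+\zeta,\qquad \mathcal L_2(z)=z_0/\Lambda,$$
where $z_0$ is the entry of $z$ with index zero.

Expanding the iteration shows that this entry of $g^{\circ t}\circ\mathcal L_1(x)$ satisfies (8). Hence $\mathcal L_2\circ g^{\circ r}\circ\mathcal L_1(x)=S_r/\Lambda$. Choose a basis of $\mathcal V$ and add unused coordinates to obtain a block on $\mathbb R^n$. It has the form (1) with $J+1$ neurons. $\square$

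## Appendix E. Proof of Proposition 3.4

**Step 1: Bound the number of directions that are read.**

Write $s_j=v_j^{\mathsf T}z+(\text{an affine function of }y_1,\dots,y_{j-1})$, and let $\mathcal N_j=\{v_1,\dots,v_j\}^\perp$. The functions $s_1,\dots,s_j$ are invariant under translations in $\mathcal N_j$.

We claim that, after $j$ neurons, the space of directions of full lines in each piece is exactly $\mathcal N_j$. This holds for $j=0$. If $v_j\perp\mathcal N_{j-1}$, the new cuts preserve this space. Otherwise $s_j$ takes both signs along a line in every piece. Every piece is then cut, and both halves have line space $\mathcal N_{j-1}\cap v_j^\perp=\mathcal N_j$. This proves the claim.

Let $\mathcal N$ be the final space and let $a$ be its codimension. Each increase in codimension doubles the number of pieces, so $a\le\min\{n,\log K\}$. If $a=0$, the block is affine and we take $b=0$. Assume from now on that $a\ge1$.

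Choose $V\in\mathbb R^{a\times n}$ with kernel $\mathcal N$. Up to an affine map, $g$ is a function of $Vz$. We identify the pieces with their images in $\mathbb R^a$. They are the leaves of the binary tree of successive cuts. Each is a full-dimensional convex polyhedron containing no line, and hence has at least $a$ facets.

**Step 2: Order the pieces.**

Call two pieces neighbors if their intersection has dimension $a-1$. The resulting graph is connected, since finitely many sets of codimension at least two do not disconnect $\mathbb R^a$. Every facet of a piece meets a neighbor in dimension $a-1$. By convexity, different facets give different neighbors. For each piece, fix $a$ neighbors across distinct facets.

Order the pieces uniformly at random. Call a piece a *seed* if fewer than two of its fixed neighbors precede it. This has probability $2/(a+1)$. Fix an order with at most $2K/(a+1)$ seeds.

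Next, select any piece. As long as some piece is at graph distance at least three from the selected set, add a piece at distance exactly three. The closed neighborhoods of the selected pieces are disjoint, so at most $K/(a+1)$ pieces are selected.

Connect each selected piece after the first to an earlier one by a path of length three. Connect each seed to a selected piece by a path of length at most two. We obtain a connected set of $b+1$ pieces that contains all seeds, where
$$b\le\frac{3K}{a+1}+\frac{4K}{a+1}=\frac{7K}{a+1}.$$

List these pieces as $X_0,\dots,X_b$, so that each piece after $X_0$ has an earlier neighbor. List the remaining pieces in the order fixed above. Every $X_i$ with $i>b$ then has two earlier neighbors across distinct facets.

**Step 3: Propagate the affine maps.**

Let $Az+z_*$ be the affine map of $g$ on $X_0$. Write $g(z)=Az+z_*+\Psi(Vz)$, and let $\Psi_i$ be the affine map of $\Psi$ on $X_i$. Thus $\Psi_0=0$.

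For $i\ge1$, choose an earlier neighbor $X_{i'}$. Let $\ell_i$ be the affine test at the last common ancestor of $X_i$ and $X_{i'}$ in the tree. Their intersection affinely spans $\{\ell_i=0\}$, so continuity gives
$$\Psi_i=\Psi_{i'}+u_i\ell_i\qquad\text{for some }u_i\in\mathbb R^n.\tag{10}$$
Let $U$ have columns $u_1,\dots,u_b$.

For $i>b$, choose another earlier neighbor $X_{i''}$ across a different facet. There is a point $w_i\in X_i\cap X_{i''}$ with $\ell_i(w_i)\ne0$. With $\vartheta_i=1/\ell_i(w_i)$, continuity at $w_i$ gives
$$u_i=\vartheta_i\big(\Psi_{i''}(w_i)-\Psi_{i'}(w_i)\big).\tag{11}$$

Take as parameters the coefficients of all tests and the pairs $(w_i,\vartheta_i)$. There are at most $2K(a+1)$ of them. Define $\psi_i:\mathbb R^a\to\mathbb R^b$ by the recursions (10) and (11), with $u_1,\dots,u_b$ replaced by the standard basis vectors. Then $\Psi_i=U\psi_i$.

The coefficients of $\psi_i$ are polynomials in the parameters. Each step raises the degree by at most three, so the degree is at most $3K$.

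These polynomials are determined by $a$, $b$, the tree with numbered leaves, and the indices $i',i''$. There are $K^{O(K)}$ choices. $\square$

## Appendix F. Proof of Proposition 3.5

We use the following form of Warren's bound (Goldberg and Jerrum, 1995, Corollary 2.1). If $S\ge W$, then $S$ real polynomials of degree at most $\Delta\ge1$ in $W$ variables have at most $(8e\Delta S/W)^W$ sign vectors in $\{-1,0,1\}^S$.

Fix one of the possibilities in Proposition 3.4. We give two parametrizations, each of which covers all the corresponding RCNets $\phi$.

**First parametrization.** Change basis in $\mathbb R^n$ so that $A$ is in real Jordan form, and absorb the change into $z_*,U,V,\mathcal L_1,\mathcal L_2$. The nonzero entries of $A$ then lie on four fixed diagonals. The total number of parameters is at most
$$4n+n+n(a+b)+n(d+1)+(n+1)+2K(a+1)=O(dKn).$$

**Second parametrization.** Put $w_t=V\,(g^{\circ t}\circ\mathcal L_1)(x)$, and let $\lambda^{\mathsf T}$ be the linear part of $\mathcal L_2$. Eliminating the state gives
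$$w_t=e_t(x)+\sum_{j<t}(VA^{t-1-j}U)\,\psi(w_j)\qquad(0\le t<r),$$
$$\phi(x)=e_r(x)+\sum_{j<r}(\lambda^{\mathsf T}A^{r-1-j}U)\,\psi(w_j),$$
where $e_0,\dots,e_r$ are affine maps. Treat their coefficients and the entries of the matrices in parentheses as independent parameters. Including the parameters of $\psi$, there are at most
$$(ra+1)(d+1)+r(a+1)b+2K(a+1)=O\big(dK(r+\log K)\big).$$
Here we used $(a+1)b\le7K$ and $a\le\log K$.

**Counting.** Choose the smaller parametrization and add unused parameters, so that their number is an integer
$$W\asymp dK\min\{n,r+\log K\}.$$
For arbitrary parameter values, evaluate $\psi$ by its tree, taking the nonnegative branch when a test is zero. For the parameters of an actual block, continuity ensures that this gives the correct value.

Fix a sample point. Once the leaves visited in the earlier steps are specified, every test at the current step is a polynomial of degree $O(Kr)$ in the parameters. The same is true of the final output. Over all sequences of leaves, there are at most
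$$\sum_{t<r}K^t(K-1)+K^r\le2K^r$$
such polynomials. Their signs determine the leaves that are actually visited and the sign of the output.

For $m\ge W$, apply Warren's bound with $S=2K^rm$, and sum over the $K^{O(K)}$ possibilities. The number $\Pi$ of output patterns satisfies
$$\log\Pi=O\big(W\,(r\log K+\log(m/W))\big).$$
Write $m=\varrho\,Wr\log K$ with $\varrho\ge1$. Since $r\log K\ge1$, this gives
$$\log\Pi=O\Big(m\,\frac{1+\log\varrho}{\varrho}\Big).$$
The right side is at most $m/4$ once $\varrho$ exceeds an absolute constant. Finally, $Wr\log K=O(d\bar N)$, which proves the proposition. $\square$
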